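# Multiplicative Generalisation Bounds for Stacked Linear Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen ensemble of features can be transferred to a new task by fitting one linear readout per member and then learning fusion weights. Chavhan et al. bounded the test error of this stacking procedure by its training ramp loss, three additive complexity terms, and a term of order $m^{-1/2}$, where $m$ is the sample size. We show that the complexity terms need only *multiply* the training loss. For binary classification with bounded features and ridge-penalised convex Lipschitz readouts, we prove that with probability $1-\delta$

$$R\le(1+\kappa)\hat R+O\Big(\sqrt{\hat R\Lambda/m}+\Lambda/m\Big)$$

whenever $\kappa\le1$. Here $\kappa$ does not depend on $\delta$, and is $O(\ln^2m/m)$ when norms and penalties are fixed. With $N$ members and $\Lambda=\ln(e/\delta)+N\ln m$, the bound holds for every fusion rule, including unregularised least squares. For ridge-penalised fusion with a smooth convex Lipschitz loss, it holds with $\Lambda=\ln(e/\delta)$ and a larger $\kappa$. A single-readout example matches the first bound up to logarithms in $m$. A second example shows that, for general losses of this kind, the interaction between the two stages cannot decay faster than $1/m$.

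## 1. Introduction

Quality-diversity pre-training [1] produces $N$ feature extractors, which a downstream task combines by stacking [2]. Preliminary readouts are fitted on a fraction $\eta$ of the data, and fusion weights on the remainder. The readouts are then refitted on all $m$ examples. Write $R$ for the test error and $\hat R$ for the training ramp loss. Theorem 1 of [1] states that, with probability $1-2\delta$,

$$R\le\hat R+O\!\left(\frac{X^3\|\tilde V\|_2\sqrt{\ln\frac4\delta\ln\frac{4N}\delta}}{\gamma_1\gamma_2\sqrt{1-\eta}\,m^{3/2}}+\frac{X^2\sqrt{\ln\frac{4N}\delta}}{\gamma_1m}+\frac{X^2\|\tilde V\|_2\sqrt{\ln\frac4\delta}}{\gamma_2\sqrt{1-\eta}\,m}\right)+3\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{1}$$

We read $X$ as a bound on the features, $\gamma_1,\gamma_2$ as the regularisation strengths of the two stages, and $\tilde V$ as the matrix of preliminary readouts. The conditions for (1) are in the supplement of [1], which we have not been able to consult. We state our own assumptions in full and use no result from that paper.

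Three issues remain. Firstly, (1) is never below order $m^{-1/2}$, even for a model that fits its data perfectly. Secondly, weak regularisation makes the complexity terms large, and they are paid in full however small $\hat R$ is. The best general stability bounds share this second limitation. Thirdly, the fusion weights used in [1] come from least squares with no penalty, so nothing keeps $\gamma_2$ away from zero.

In this paper we address all three, for ridge-penalised convex Lipschitz readouts on bounded features. Our main contribution is a high-probability bound in which the stability coefficient multiplies $\hat R$ and carries no confidence factor. It applies once that coefficient is below a constant times $1/\ln^2m$. Because there is no confidence factor, a union bound over fusion weights leaves the coefficient unchanged. This gives a guarantee for arbitrary fusion rules that involves none of $\gamma_2$, $\eta$ and $\tilde V$.

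Our second contribution is the proof technique. We plant a few high-loss examples in the training set, and show that the original model can be recovered cheaply from the corrupted set. If the test loss were much larger than the training loss, this recovery would make a relative entropy negative.

## 2. Related Work

**Uniform stability:** Let $\beta$ be the stability parameter and $L=\ln(e/\delta)$. Building on [3, 4, 5], Nguyen-Cung and Nguyen [6] bounded the generalisation gap by $O(\beta L+\sqrt{\mathrm{Var}\cdot L/m}+L/m)$, where $\mathrm{Var}$ is the variance of the loss. The term $\beta L$ is unavoidable for general uniformly stable algorithms [6, 7]. We use a stronger form of stability, which the readouts satisfy.

**Stability in Hilbert space:** The closest results are those of Liu et al. [8] and Rivasplata et al. [9]. Theorem 2 of [8] bounds the risk by a multiple of the training loss plus $O(\beta\sqrt L+L/m)$. The PAC-Bayes bound of [9], for a Gaussian perturbation of the classifier, has an additive term of order $\beta^2L$. Multiplicative bounds are known in expectation, for the loss being optimised [10, 11]. Ours hold with high probability, for a loss that neither stage optimises. Sharp margin bounds [12, 13] instead charge for the norm of the predictor.

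**Stacking:** Arsov et al. [14] study the hypothesis stability of stacking. Foster et al. [15] give additive bounds that are uniform over stable data-dependent classes.

**Techniques:** We borrow contraction with an offset [16, 17], Gaussian perturbation of a linear classifier [18], conditioning on a bad event to control relative entropy [19], and Maurey's subsampling argument [20]. Dyadic decompositions, of a different kind from ours, also drive [4, 5].

## 3. Methodology

### 3.1. Background

The data $\mathcal D_{ds}$ consist of $m\ge3$ independent examples $z_j=(x_j,y_j)$ from a distribution $P$, with $y_j\in\{-1,1\}$. They are split in advance into non-empty sets $\mathcal D_{tr}$ and $\mathcal D_{val}$, of sizes $m_{tr}=\eta m$ and $m_{val}=(1-\eta)m$. The feature maps $f_1,\dots,f_N$ are fixed and take values in $\mathbb R^d$. Their concatenation $f$ satisfies $\|f(x)\|\le X$. Unmarked norms are Euclidean.

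With the ramp loss $l(t)=\min\{1,(1-t)_+\}$, define

$$R(h)=P\{yh(x)\le0\},\qquad \hat R(h)=\frac1m\sum_{j=1}^m l(y_jh(x_j)).$$

We write $Pg=\mathbb E_{z\sim P}\,g(z)$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.2. Downstream Task Learning

**Readouts** Let $\ell_1(\cdot,y)$ be convex and 1-Lipschitz, as the hinge and logistic losses are. The $i$th readout is

$$u_i=\arg\min_u\ \frac1m\sum_{j=1}^m\ell_1(\langle u,f_i(x_j)\rangle,y_j)+\frac{\gamma_1}2\|u\|^2.\tag{2}$$

The preliminary readout $\tilde u_i$ solves the same problem on $\mathcal D_{tr}$. Weights $w\in\mathbb R^N$ give the model $h_w(x)=\sum_iw_i\langle u_i,f_i(x)\rangle$.

**Fusion** Theorem 1 allows any rule for choosing $w$. Theorem 2 concerns

$$w=\arg\min_{w'}\ \frac1{m_{val}}\sum_{(x,y)\in\mathcal D_{val}}\ell_2\Big(\sum_iw'_i\langle\tilde u_i,f_i(x)\rangle,y\Big)+\frac{\gamma_2}2\|w'\|^2.\tag{3}$$

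Here $\ell_2(\cdot,y)\ge0$ is convex and 1-Lipschitz, has a 1-Lipschitz derivative, and satisfies $\ell_2(0,y)\le1$.

Ridge least squares is covered on the event that its validation residuals are at most a fixed $G\ge1$. It then coincides with (3) for the Huber loss with threshold $G$, divided by $G$, and penalty $\gamma_2/G$.

### 3.3. Theoretical Analysis

Our main result needs no assumption on the fusion stage.

**Theorem 1 (any fusion rule).** *Let the readouts be given by (2), let $\delta\in(0,1)$, and put*

$$\kappa_w=\frac{C\|w\|_\infty X^2\ln^2m}{\gamma_1m},\qquad\Lambda=\ln(e/\delta)+N\ln m.$$

*With probability at least $1-\delta$, every $w\in\mathbb R^N$ with $\kappa_w\le1$ satisfies*

$$R(h_w)\le(1+\kappa_w)\hat R(h_w)+C\sqrt{\frac{\hat R(h_w)\Lambda}m}+\frac{C\Lambda}m.$$

Regularising the fusion stage removes the term $N\ln m$. Fix $V,W>0$, and let $\mathcal B$ be the event that $\|w\|_\infty\le W$ and $\|u_i\|,\|\tilde u_i\|\le V$ for all $i$. This event is certain if $V=X/\gamma_1$ and $W=\sqrt{2/\gamma_2}$. Put

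$$\beta=\frac{6X^2}m\left(\frac W{\gamma_1}+\frac{V^2}{\gamma_2}+\frac{2XV}{\gamma_1\gamma_2}\right).\tag{4}$$

**Theorem 2 (regularised fusion).** *Let $h=h_w$ be given by (2) and (3), let $\delta\in(0,1)$, and put $L=\ln(e/\delta)$.*

*(i) Suppose $\kappa=C\beta\ln^2m\le1$. With probability at least $1-\delta$, either $\mathcal B$ fails or*

$$R(h)\le(1+\kappa)\hat R(h)+C\sqrt{\frac{\hat R(h)L}m}+\frac{CL}m.$$

*(ii) For any value of $\beta$, with probability at least $1-2\delta$, either $\mathcal B$ fails or*

$$R(h)\le\hat R(h)+4\beta+2\sqrt{\ln(1/\delta)/m}.$$

*If the $\tilde u_i$ are instead fixed independently of $\mathcal D_{ds}$, the last term of (4) can be deleted.*

**Discussion** The additive terms in Theorem 2(i) have the same order as for a fixed classifier evaluated on $m$ fresh examples. Reusing the data costs only the factor $1+\kappa$. Part (ii) is a much simpler companion, included to allow a term-by-term comparison with (1).

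Theorem 1 covers the unpenalised least-squares weights of [1] whenever they satisfy $\kappa_w\le1$, which can be checked after training. It also covers tuning. If each readout selects its penalty from $K$ fixed values, all at least $\gamma_1$, a union bound adds $N\ln K$ to $\Lambda$.

The proofs are in the supplementary material below.

## 4. Results

**How do the bounds compare with earlier ones?** Fix $\delta$, and suppose $\hat R=O(1/m)$. Then (1) is at least of order $m^{-1/2}$, while Theorem 2(i) gives $O(1/m)$. The gain persists under weak regularisation. For a stability parameter $\beta\asymp m^{-1/4}$, the orders are as follows.

| Bound | Stability term | Total when $\hat R=O(1/m)$ |
|---|---|---|
| Uniform stability [6] | $\beta L$ | $m^{-1/4}$ |
| Argument stability [8] | $\beta\sqrt L$ | $m^{-1/4}$ |
| PAC-Bayes [9], randomised classifier | $\beta^2L$ | $m^{-1/2}$ at best |
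| Theorem 2(i) | $\beta\hat R\ln^2m$ | $m^{-1}$ |

For general $\hat R$, Theorem 2(ii) is smaller than (1) for all large $m$ when the other parameters are fixed, since $2<3/\sqrt2$.

Now suppose $V$ and $W$ are of order one. The first two terms of (4) are then the second and third terms of (1), without the logarithms or the factor $(1-\eta)^{-1/2}$. For fixed preliminary readouts there is no other term. When these readouts are learned from $\mathcal D_{tr}$, however, our interaction term decays as $1/m$, more slowly than the $m^{-3/2}$ in (1). Proposition 2 shows that our assumptions allow nothing faster.

**Can the multiplicative bound be improved?** For one readout, only by logarithmic factors in $m$.

**Proposition 1.** *Let $N=X=w=1$, let $\ell_1$ be the hinge loss, and suppose $b=1/(\gamma_1m)\in[2/m,1]$. Let $L_0=\ln(1/\delta)\ge27$ and $p\in[L_0/m,1/2]$. There is a distribution for which, with probability at least $\delta$, we have $\hat R\le p$ and*

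$$R\ge\hat R+\frac{bp}2+\frac1{12}\left(\sqrt{\frac{pL_0}m}+\frac{L_0}m\right).$$

**Can the interaction term decay faster than $1/m$?** Not under the assumptions of Theorem 2.

**Proposition 2.** *There are losses $\ell_1,\ell_2$ as in Section 3.2 with the following property. Fix $N$ and $\alpha\in(1/4,1/2)$, and let $\eta=1/2$ and $\gamma_1=\gamma_2=m^{-\alpha}$. For all large even $m$ there is a distribution with $X=\sqrt{17}$ such that, with probability at least $0.9$, the event $\mathcal B$ holds with $V=1$ and $W=15$, and*

$$R(h)-\hat R(h)\ge\frac{\sqrt{N/(8\pi)}-2}{\sqrt m}.$$

Given $p>1$, choose $\alpha<(2p-1)/4$. Then $1/(\gamma_1m)$, $1/(\gamma_2m)$ and $1/(\gamma_1\gamma_2m^p)$ are all $o(m^{-1/2})$. Taking $N$ large shows that these terms, even with coefficients depending on $N,X,V,W$, cannot bound the gap together with an absolute multiple of $m^{-1/2}$. Thus (1) cannot hold for all losses in Section 3.2. The example does not use the square loss, and we make no claim that (1) fails for that loss.

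## 5. Conclusion

For stacked ridge-penalised linear readouts with $\kappa\le1$, the statistical price of fitting the readouts is a fraction of the training loss, and this fraction does not grow with the confidence level. We do not know whether the factor $\ln^2m$ is needed, or whether (4) is sharp in all its parameters at once.

---

# Supplementary Material

## A. Stability of the Stacking Procedure

We begin with a standard tool [16, 17].

**Lemma 1.** *Let $(\psi_j,\zeta_j)$, $j\le n$, be independent pairs, each consisting of a random function and a square-integrable random vector, with $|\psi_j(u)-\psi_j(u')|\le|\langle u-u',\zeta_j\rangle|$ for all $u,u'$. Fix $v_0$ with every $\psi_j(v_0)$ integrable, and fix $s>0$. Then*

$$\mathbb E\sup_u\Big\{\sum_j\big(\mathbb E\psi_j(u)-\psi_j(u)\big)-s\|u-v_0\|^2\Big\}\le\frac1s\sum_j\mathbb E\|\zeta_j\|^2.$$

*Proof.* Symmetrisation bounds the left side by $\mathbb E\sup_u\{2\sum_j\epsilon_j\psi_j(u)-s\|u-v_0\|^2\}$, where the $\epsilon_j$ are independent signs. For any function $F$,

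$$\mathbb E_{\epsilon_j}\sup_u\{F(u)+2\epsilon_j\psi_j(u)\}\le\tfrac12\sup_{u,u'}\{F(u)+F(u')+2|\langle u-u',\zeta_j\rangle|\}.$$

By symmetry in $u,u'$, the absolute value can be dropped. We may therefore replace each $\psi_j(u)$ in turn by $\langle u-v_0,\zeta_j\rangle$. The resulting supremum equals $\|\sum_j\epsilon_j\zeta_j\|^2/s$, whose mean is the right side. ∎

A *weighted sample* is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of signed measures, each with at most two atoms. An ordinary sample $S=(z_j)$ is identified with $(\delta_{z_j})$.

**Definition.** A measurable map $\mathcal A$ from weighted samples to $\mathbb R^{Nd}$ is *$\beta$-reweighting stable* if the following holds. For all samples $(z_j)$ and $(z'_j)$, and all independent, finitely valued, mean-zero pairs $(\xi_j,\xi'_j)$, the weighted sample $\mu_j=(1+\xi_j)\delta_{z_j}+\xi'_j\delta_{z'_j}$ satisfies

$$X^2\,\mathbb E\|\mathcal A(\mu)-\mathcal A(S)\|^2\le\beta^2\sigma^2,\qquad\text{where }\sigma^2=\sum_j\mathbb E(\xi_j^2+\xi_j'^2).$$

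We extend (2) and (3) to weighted samples by integrating the $j$th loss against $\mu_j$. Negative weights can destroy convexity, but the objectives remain continuous and coercive. Here and below we take the lexicographically smallest global minimiser, which is a measurable choice.

Write $U=(u_i)_i$, $\tilde U=(\tilde u_i)_i$ and $w\circ U=(w_iu_i)_i$, so that $h_w=\langle w\circ U,f\rangle$. The *constrained procedure* restricts all readouts to the ball of radius $V$ and the weights to $[-W,W]^N$. It agrees with the original procedure on $\mathcal B$.

**Lemma 2.** *(a) For fixed $w$, the map $\mathcal D_{ds}\mapsto w\circ U$ is reweighting stable with parameter $6\|w\|_\infty X^2/(\gamma_1m)$.*

*(b) The output $w\circ U$ of the constrained procedure is reweighting stable as a function of $\mathcal D_{tr}$ with $\mathcal D_{val}$ fixed, and conversely. The respective parameters are*

$$\beta_{tr}=\frac{6WX^2}{\gamma_1m}+\frac{12VX^3}{\gamma_1\gamma_2m_{tr}},\qquad\beta_{val}=\frac{6WX^2}{\gamma_1m}+\frac{6V^2X^2}{\gamma_2m_{val}}.$$

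*For fixed preliminary readouts of norm at most $V$, the second term of $\beta_{tr}$ is absent.*

*Proof.* Let $F$ be a ridge objective over a closed convex set, with $n$ examples, features $g$, penalty $\gamma$ and a convex 1-Lipschitz loss. Let $u$ minimise $F$, and let $u'$ minimise its weighted version $F_\mu$. Strong convexity of $F$ gives

$$\tfrac\gamma2\|u'-u\|^2\le F(u')-F(u)\le(F-F_\mu)(u')-(F-F_\mu)(u).$$

Subtract $\frac\gamma4\|u'-u\|^2$ from both sides. Apply Lemma 1 with $s=\gamma/8$, once to the terms in $\xi_j$ and once to those in $\xi'_j$. This gives

$$\mathbb E\|u'-u\|^2\le\frac{32}{\gamma^2n^2}\sum_j\mathbb E\big(\xi_j^2\|g(x_j)\|^2+\xi_j'^2\|g(x'_j)\|^2\big).\tag{5}$$

Let primes denote the reweighted solutions. Summing (5) over the members, the root mean square of $\|U'-U\|$ is at most $6X\sigma/(\gamma_1m)$. This proves (a), also when the members have different penalties that are all at least $\gamma_1$.

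For (b), we use

$$\|w'\circ U'-w\circ U\|\le V\|w'-w\|+W\|U'-U\|.$$

If $\mathcal D_{val}$ is reweighted, $\tilde U$ is unchanged. Then (5) applies to the fusion stage, with features $p(x)=(\langle\tilde u_i,f_i(x)\rangle)_i$ of norm at most $VX$. This gives $\beta_{val}$.

If $\mathcal D_{tr}$ is reweighted, the fusion objective stays convex and $p$ changes to $p'=p+e$, where $\|e(x)\|\le\varepsilon:=X\|\tilde U'-\tilde U\|$. Put

$$a=\langle w,p\rangle,\qquad a'=\langle w',p'\rangle,\qquad D=\partial\ell_2(a',y)-\partial\ell_2(a,y).$$

Note that $\langle w'-w,p'\rangle=a'-a-\langle w,e\rangle$. Adding the optimality inequalities for $w$ and $w'$ gives

$$\gamma_2\|w'-w\|^2+\operatorname{avg}_{\mathcal D_{val}}\big[D(a'-a)-D\langle w,e\rangle+\partial\ell_2(a,y)\langle w'-w,e\rangle\big]\le0.$$

Convexity and smoothness give $D(a'-a)\ge D^2$, so the first two terms in the bracket sum to at least $-\langle w,e\rangle^2/4$. Comparing the objective at $w$ and at zero gives $\|w\|^2\le2/\gamma_2$. Hence

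$$\gamma_2\|w'-w\|^2\le\varepsilon\|w'-w\|+\varepsilon^2/(2\gamma_2),$$

and so $\|w'-w\|\le2\varepsilon/\gamma_2$. By (5), the root mean square of $\|\tilde U'-\tilde U\|$ is at most $6X\sigma/(\gamma_1m_{tr})$. This gives $\beta_{tr}$. For fixed preliminary readouts, $w'=w$. ∎

## B. The Multiplicative Inequality

Put $\lambda=\ln m>1$ and

$$\varphi_u(z)=\exp\big(-\lambda\min\{1,(y\langle u,f(x)\rangle)_+\}\big)\in[1/m,1].$$

Both $\varphi_u$ and $\ln\varphi_u$ are $\lambda$-Lipschitz functions of the margin $t=y\langle u,f(x)\rangle$. By convexity of the exponential,

$$\mathbf 1[t\le0]\le\varphi_u(z)\le l(t)+1/m.\tag{6}$$

**Theorem 3.** *Let $\mathcal A$ be $\beta$-reweighting stable on $n\le m$ examples, and let $S\sim P^n$. Put $v=\mathcal A(S)$, $r=P\varphi_v$, $\hat r=\frac1n\sum_j\varphi_v(z_j)$ and $L=\ln(e/\delta)$. With probability at least $1-\delta$,*

$$r-\hat r\le C\beta\lambda^2r+C\sqrt{rL/n}+CL/n.$$

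*Proof.* Rescale so that $X=1$. We may assume $\beta\ge m^{-2}$, since $\lambda^2/m^2\le L/n$. We may also assume $\beta\lambda\le1/2$, since otherwise the claim is trivial.

**Step 1: Parameters.** Let $B=\lfloor\log_2(1/(\beta\lambda))\rfloor$, so that $1\le B\le3\lambda$. Define

$$a_0=2^{-B},\qquad a_b=2^{b-1-B},\qquad s_b=a_b\lambda/\beta\qquad(1\le b\le B).$$

Then $\beta\lambda\le a_0\le2\beta\lambda$. Also $a_0+\dots+a_{b-1}=a_b$ and $a_0+\dots+a_B=1$.

Let $c(r)$ be the largest of $1/2,1/4,\dots$ that does not exceed $\sqrt{L/(nr)}$. Write $c=c(r)$ and $k=cnr$. Then

$$ck\le L,\qquad1/c\le2+2\sqrt{nr/L}.\tag{7}$$

Let $\omega(x)=(e^{|x|}-1)^2$ and $\Gamma(u,u')=P[\varphi_u\,\omega(\ln(\varphi_{u'}/\varphi_u))]$. We claim that for all $u,u',v$,

$$P\big[\varphi_{u'}-\varphi_v-\varphi_v\ln(\varphi_{u'}/\varphi_v)\big]\le\Gamma(u,v)+\Gamma(u,u').\tag{8}$$

To see this, write $\varphi_v=e^x\varphi_u$ and $\varphi_{u'}=e^{x'}\varphi_u$. The integrand on the left is $\varphi_u$ times

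$$(e^{x'}-1-x')+(1-e^x+xe^x)-x'(e^x-1).$$

Comparing power series bounds the first two terms by $\omega(x')/2$ and $\omega(x)/2$. The last is at most $\sqrt{\omega(x)\omega(x')}\le(\omega(x)+\omega(x'))/2$. This proves (8).

Fix an event $\mathcal E$, determined by $S$, of probability $\pi_0>0$. We describe two ways of generating a random record.

**Step 2: The forward experiment.** Draw $S$ from $P^n$ conditioned on $\mathcal E$. This determines $v$, $r$ and $c$.

Independently for each $j$, draw a proposal $\tau_j\sim P$. Put $j$ in $J_b$ with probability $ca_b\varphi_v(\tau_j)$, for $b=0,\dots,B$, and otherwise leave $j$ unmarked. Let $J=\bigcup_bJ_b$. Set $t_j=\tau_j$ for $j\in J$ and $t_j=z_j$ otherwise. Finally, draw independent vectors $\tilde v_b\sim\mathcal N(v,I/s_b)$ for $b=1,\dots,B$.

The record consists of $T=(t_j)$, the sets $J_b$, the removed examples $(z_j)_{j\in J}$, the number $c$, and the vectors $\tilde v_b$. It determines $S$.

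As reference measure, use $P$ for each recorded example, counting measure for the discrete entries, and Lebesgue measure for each $\tilde v_b$. Let $\mathcal N_b(\cdot\,;u)$ be the density of $\mathcal N(u,I/s_b)$. On its support, the record has density

$$q=\frac{(1-cr)^{n-|J|}}{\pi_0}\prod_{b=0}^B\prod_{j\in J_b}ca_b\varphi_v(t_j)\ \prod_{b=1}^B\mathcal N_b(\tilde v_b;v).$$

**Step 3: The reverse experiment.** This experiment starts from $T\sim P^n$ and marks indices in stages. Whenever it marks an index $j$, it draws $z_j\sim P$ independently. "With odds $o$" means with probability $o/(1+o)$.

Once $J_0,\dots,J_{b-1}$ are known, it can form the estimate

$$\hat v_b=\mathcal A(\mu^b),\qquad\mu^b_j=\delta_{t_j}+\frac{\mathbf 1[j\in J_0\cup\dots\cup J_{b-1}]}{a_b}(\delta_{z_j}-\delta_{t_j}).$$

First, put each $j$ in $J_0$ independently with odds $1/m$. Let $\hat c=c(P\varphi_{\hat v_1})$, and draw $c\in\{1/2,1/4,\dots\}$ with probability $\pi(c)=\frac13\min\{c/\hat c,\hat c/c\}$. These probabilities sum to at most one, and any leftover mass is discarded.

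Then do the following for $b=1,\dots,B$.

1. Draw $\tilde v_b\sim\mathcal N(\hat v_b,I/s_b)$.
2. With $G(u)=\sum_j\varphi_u(t_j)-nP\varphi_u$, let $v'_b$ minimise the continuous coercive function
$$F_b(u)=ca_b\big[G(u)+n\Gamma(\tilde v_b,u)\big]+2s_b\|u-\hat v_b\|^2.$$
3. Put each unmarked $j$ in $J_b$ independently with odds $ca_b\varphi_{v'_b}(t_j)$.

This defines a sub-probability density $q'$. The vectors $\hat v_b$ and $v'_b$ are functions of the record, so they are defined in both experiments.

Write $D_u=\ln(\varphi_u/\varphi_v)$. Using $\ln(1+o)\le o$, $ca_0\varphi_v\le1$ and $n\le m$, we obtain

$$\ln\frac q{q'}\le\ln\frac1{\pi_0}-cr(n-|J|)+\lambda|J_0|+1+\ln\frac1{\pi(c)}+\sum_{b=1}^B\left[\ln\frac{\mathcal N_b(\tilde v_b;v)}{\mathcal N_b(\tilde v_b;\hat v_b)}+Y_b\right],\tag{9}$$

where

$$Y_b=-\sum_{j\in J_b}D_{v'_b}(t_j)+ca_b\sum_{j=1}^n\varphi_{v'_b}(t_j).$$

**Step 4: Taking expectations.** All expectations in this step are in the forward experiment, conditional on $S$.

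*Counts.* We have $\mathbb E|J_b|=a_bk$ and $\mathbb E|J|=k$. By (7),

$$\mathbb E[-cr(n-|J|)]\le-k+L,\qquad\lambda\,\mathbb E|J_0|\le2\beta\lambda^2k.$$

*Accuracy of $\hat v_b$.* Condition also on $J$ and $T$. The indices in $J$ then fall into the blocks independently, with probabilities $a_0,\dots,a_B$. For $j\notin J$ we have $\mu_j^b=\delta_{z_j}$. For $j\in J$,

$$\mu^b_j=\delta_{z_j}+\chi_j(\delta_{t_j}-\delta_{z_j}),\qquad\chi_j=1-\mathbf 1[j\in J_0\cup\dots\cup J_{b-1}]/a_b.$$

The $\chi_j$ are independent, with mean zero and variance at most $1/a_b$. Reweighting stability therefore gives

$$s_b\,\mathbb E\|\hat v_b-v\|^2\le s_b\cdot2\beta^2k/a_b=2\beta\lambda k.\tag{10}$$

*Gaussian terms.* The noise $\tilde v_b-v$ is independent of $\hat v_b$. Each Gaussian log-ratio in (9) thus has mean $\frac{s_b}2\mathbb E\|\hat v_b-v\|^2\le\beta\lambda k$.

*Cost of $c$.* The definition of $c(\cdot)$ gives

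$$\ln\frac1{\pi(c)}\le\ln6+\tfrac12\big|\ln(P\varphi_{\hat v_1}/r)\big|\le\ln6+\tfrac\lambda2\|\hat v_1-v\|.$$

Since $s_1\ge\lambda^2$, (10) bounds the mean by $\ln6+\sqrt{\beta\lambda k/2}\le3+\beta\lambda k$.

*The terms $Y_b$.* Define

$$Z_b(u)=ca_bnP[\varphi_vD_u]-\sum_{j\in J_b}D_u(t_j),\qquad\Xi_b=\sup_u\{Z_b(u)-s_b\|u-v\|^2\}.$$

Apply Lemma 1 to $\psi_j(u)=\mathbf 1[j\in J_b]D_u(t_j)$, whose mean is $ca_bP[\varphi_vD_u]$. It gives $\mathbb E\Xi_b\le\lambda^2a_bk/s_b=\beta\lambda k$.

Rearranging the definition of $Y_b$,

$$Y_b=a_bk+Z_b(v'_b)+ca_bG(v'_b)+ca_bnP\big[\varphi_{v'_b}-\varphi_v-\varphi_vD_{v'_b}\big].$$

Bound the last term by (8) with $u=\tilde v_b$, and use

$$Z_b(v'_b)\le\Xi_b+2s_b\|v'_b-\hat v_b\|^2+2s_b\|v-\hat v_b\|^2.$$

The terms involving $v'_b$ then add up to $F_b(v'_b)$, which is at most $F_b(v)$. Hence

$$Y_b\le a_bk+\Xi_b+ca_bG(v)+2ca_bn\Gamma(\tilde v_b,v)+4s_b\|v-\hat v_b\|^2.$$

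Each replacement raises $\sum_j\varphi_v(t_j)$ by at most one. By (7), therefore,

$$c\,\mathbb EG(v)\le c(n\hat r-nr+k)\le cn\hat r-k+L.$$

Next put $\theta^2=\lambda^2/s_b=\beta\lambda/a_b\le1$. For each $z$, we have $|\ln(\varphi_{\tilde v_b}(z)/\varphi_v(z))|\le\theta|g|$ for a standard normal variable $g$. Since $e^{\theta|g|}-1\le\theta e^{|g|}$,

$$\mathbb E\Gamma(\tilde v_b,v)\le r\,\mathbb E\big[e^{\theta|g|}(e^{\theta|g|}-1)^2\big]\le r\theta^2\,\mathbb Ee^{3|g|}.$$

Together with (10), these estimates give

$$\mathbb EY_b\le a_b(cn\hat r+L)+(9+2\,\mathbb Ee^{3|g|})\beta\lambda k.$$

**Step 5: Conclusion.** Sum the estimates, using $\sum_{b\ge1}a_b\le1$, $B\le3\lambda$ and $L\ge1$. For an absolute constant $C_0$,

$$\mathbb E\Big[\ln\frac q{q'}\,\Big|\,S\Big]\le\ln\frac1{\pi_0}-cn\big(r-\hat r-C_0\beta\lambda^2r\big)+6L.$$

Now take $\mathcal E=\{cn(r-\hat r-C_0\beta\lambda^2r)>7L\}$, assuming it has positive probability. Since $q'$ has mass at most one, Jensen's inequality gives $\mathbb E\ln(q/q')\ge0$. Thus $0\le\ln(1/\pi_0)-L$, and so $\pi_0\le\delta$. Outside $\mathcal E$, (7) gives

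$$r-\hat r\le C_0\beta\lambda^2r+14\sqrt{rL/n}+14L/n.\qquad∎$$

## C. Proofs of Theorems 1 and 2

Suppose that $r\le\hat r+\kappa_0r+C\sqrt{r\Lambda/m}+C\Lambda/m$ with $\kappa_0\le1/2$. Bounding the square-root term by $r/4+C^2\Lambda/m$ gives $r\le4\hat r+O(\Lambda/m)$. Substituting this back yields

$$r\le(1+4\kappa_0)\hat r+O\big(\sqrt{\hat r\Lambda/m}+\Lambda/m\big).\tag{11}$$

**Proof of Theorem 1.** The condition $\kappa_w\le1$ implies $\|w\|_\infty\le\gamma_1m/X^2$. Round each coordinate of $w$ towards zero to a multiple of $\gamma_1/(m^2X^2)$, and call the result $w'$. There are at most $(2m^3+1)^N\le m^{4N}$ possible values of $w'$.

Apply Lemma 2(a) and Theorem 3 to each value, with failure probability $\delta m^{-4N}$. Since $\|w'\|_\infty\le\|w\|_\infty$, we obtain (11) for $w'\circ U$ with $4\kappa_0\le\kappa_w$, provided the constant in $\kappa_w$ is large enough.

The optimality condition for (2) gives $\gamma_1^2\|u_i\|^2\le\frac1m\sum_j\|f_i(x_j)\|^2$, so $\|U\|\le X/\gamma_1$. Hence $|h_w-h_{w'}|\le m^{-2}$ everywhere, and rounding changes $\varphi$ by at most $1/m$. By (6), $R(h_w)\le r+1/m$ and $\hat r\le\hat R(h_w)+2/m$. Substituting these in (11) proves the theorem. ∎

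**Proof of Theorem 2(i).** Use the constrained procedure. By Lemma 2(b), Theorem 3 applies to $\mathcal D_{tr}$ given $\mathcal D_{val}$, and to $\mathcal D_{val}$ given $\mathcal D_{tr}$. Use failure probability $\delta/2$ for each.

Multiply the two inequalities by $\eta$ and $1-\eta$, and add them. Since $\eta\beta_{tr}+(1-\eta)\beta_{val}=\beta$, the losses on the whole sample satisfy

$$r-\hat r\le C\beta\lambda^2r+O\big(\sqrt{rL/m}+L/m\big).$$

Now apply (11) and (6). ∎

**Proof of Theorem 2(ii).** Let $\mathcal A$ be $\beta'$-reweighting stable on $n$ examples, with $\beta'>0$, and rescale so that $X=1$. Write $l_u(z)=l(y\langle u,f(x)\rangle)$ and $v=\mathcal A(S)$.

Draw independent signs $\xi_j$, and put $\hat v=\mathcal A\big(((1+\xi_j)\delta_{z_j})_j\big)$. This vector does not depend on the examples with $\xi_j=-1$. For $s=2/(\beta'n)$, define

$$\Psi=\sup_u\Big\{\frac2n\sum_{j:\,\xi_j=-1}\big(Pl_u-l_u(z_j)\big)-s\|u-\hat v\|^2\Big\}.$$

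Taking $u=v$ and averaging over the signs gives

$$Pl_v-\frac1n\sum_jl_v(z_j)\le\mathbb E_\xi\Psi+s\beta'^2n=\mathbb E_\xi\Psi+2\beta'.$$

Condition on the signs and on the examples with $\xi_j=1$. By Lemma 1, $\Psi$ has conditional mean at most $4/(ns)=2\beta'$. Each remaining example changes $\Psi$ by at most $2/n$. The exponential-moment form of the bounded differences inequality [22] then gives $\mathbb Ee^{t(\Psi-2\beta')}\le e^{t^2/(2n)}$ for $t>0$.

By Jensen's inequality, the same holds with $\mathbb E_\xi\Psi$ in place of $\Psi$. The gap is therefore at most $4\beta'+\sqrt{2\ln(1/\delta)/n}$ with probability $1-\delta$. Apply this to the two parts as in (i), and use $\sqrt\eta+\sqrt{1-\eta}\le\sqrt2$.

The final assertion of Theorem 2 follows, for both parts, from the last sentence of Lemma 2. ∎

## D. Proofs of the Lower Bounds

**Proof of Proposition 1.** Put $\varepsilon=\sqrt{L_0/(9mp)}\le1/3$, and take an integer $M\ge2m/\varepsilon$. Let $e_0,\dots,e_M$ be orthonormal. Let $y=-1$ always. Let $yf(x)$ equal $e_0$ with probability $1-p$, and otherwise be uniform on $e_1,\dots,e_M$. Let $K$ count the examples of the second kind.

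We use the reverse Chernoff bound of [21]. It states that, for $K\sim\mathrm{Bin}(m,p)$ with $p,\varepsilon\le1/2$ and $\varepsilon^2pm\ge3$,

$$\Pr\{K\le(1-\varepsilon)pm\}\ge e^{-9\varepsilon^2pm}.$$

In our case the right side equals $\delta$. Assume this event occurs.

The objective (2) separates over coordinates, and a coordinate seen $n'$ times takes the value $\min\{1,n'b\}$. So $e_0$ has margin one, other seen coordinates have margin at least $b$, and unseen coordinates have margin zero. Therefore

$$\hat R\le(1-b)(1-\varepsilon)p,\qquad R\ge p(1-m/M)\ge p(1-\varepsilon/2).$$

It follows that $R-\hat R\ge bp/2+\frac16\sqrt{pL_0/m}$. Finally, $\sqrt{pL_0/m}\ge L_0/m$. ∎

**Proof of Proposition 2.** Let $\ell_1(a,y)=c_y(1-ya)_+$, with $c_1=1$ and $c_{-1}=1/2$. Let $\ell_2(a,y)=\psi(ya)$, where

$$\psi(t)=1-t/3\quad(t\le2),\qquad\psi(t)=(4-t)_+^2/12\quad(t\ge2).$$

Both losses satisfy the assumptions of Section 3.2.

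Write $\gamma=m^{-\alpha}$ and $\tau=2N\gamma$. Draw independently a uniform cell $I\in\{1,\dots,N\}$, a uniform label $y$, and a sign $e$ with mean $\tau$. Put $s=ye$ and $t=(s-y)/c_y$. Let $yf_I(x)=(s,t)$, and let all other members be zero. Then $\|f\|^2\le17$, and

$$\mathbb Es=0,\qquad\mathbb Ec_ys=\tau/4,\qquad\mathbb Ec_yt=0,\qquad\mathbb Et=(1-\tau)/2.$$

The following assertions hold with probability tending to one as $m\to\infty$, with $N$ fixed. Put $n=m/2$.

*Readouts.* The vector

$$\frac1{\gamma n}\sum_{j\in\mathcal D_{tr},\,I_j=i}c_{y_j}(s_j,t_j)$$

has mean $(1/2,0)$ and fluctuations of order $1/(\gamma\sqrt m)\to0$. All its margins are below one, so it satisfies the optimality condition and equals $\tilde u_i$. The same argument applies to $u_i$. Both readouts therefore have norm at most one, and on cell $i$ their margins have the sign of $s$ and magnitude in $[0.4,0.6]$.

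The second coordinate $\tilde u_{i,2}$ is a positive multiple of $\sum(s_j-y_j)$, summed over the training examples in cell $i$. Moreover, $\gamma\sqrt m\,\tilde u_{i,2}$ has a non-degenerate normal limit.

*Weights.* The objective (3) separates over cells. For $|w_i|\le3$, its $i$th part is a constant plus $-w_i\nu_i/3+\gamma w_i^2/2$, where

$$\nu_i=\frac1n\sum_{j\in\mathcal D_{val},\,I_j=i}\langle\tilde u_i,(s_j,t_j)\rangle=\tilde u_{i,2}\Big(\frac1{2N}+o_P(1)\Big)+O_P(m^{-1/2}).$$

Since $\alpha>1/4$, the scale $1/(\gamma\sqrt m)$ dominates both $\gamma$ and $m^{-1/2}$. So $|\nu_i|>9\gamma$, and $\nu_i$ has the sign of $\tilde u_{i,2}$. By convexity, $w_i$ has this sign too, and $|w_i|\ge3$.

Each sign of $s$ accounts for at least a third of the validation examples in the cell. If $|w_i|>15$, the examples of one sign would each have loss above three, which is worse than $w_i=0$. Hence $|w_i|\le15$, and $\mathcal B$ holds.

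*The gap.* Every margin of $h$ has magnitude at least $1.2$, so the ramp loss equals the classification error. Thus $R=1/2$ and

$$R-\hat R=\frac1{2m}\sum_{j=1}^m\operatorname{sgn}(\tilde u_{I_j,2})\,s_j.$$

The covariance of $s$ and $y$ is $\tau\to0$. By the central limit theorem for bounded triangular arrays, $\sqrt m(R-\hat R)$ converges in law to

$$\frac1{\sqrt{8N}}\sum_{i=1}^N\operatorname{sgn}(g_i+g'_i)(g_i+g''_i),$$

where all $g_i,g'_i,g''_i$ are independent standard normal variables. Each summand has mean $1/\sqrt\pi$ and variance at most two. The limit therefore has mean $\sqrt{N/(8\pi)}$ and variance at most $1/4$. By Chebyshev's inequality, it exceeds $\sqrt{N/(8\pi)}-2$ with probability at least $15/16>0.9$. ∎
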